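# Optimal Probabilistic Answer Set Programming: A Complexity Trichotomy for Finite Libraries of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Probabilistic Answer Set Programming combines probabilistic facts with weak constraints. For ground head-cycle-free programs, Azzolini, Mazzotta, Ricca, and Riguzzi proved that most probable explanation (MPE) is $\Sigma_2^P$-complete and inference is $\mathsf{PP}^{\mathsf{NP}}$-complete. We sharpen this result into a classification. We consider programs built from choices over a fixed finite domain, arbitrary costs and prohibitions on single atoms, and copies of hard and weak constraints from a fixed finite library. Probabilistic facts switch costs or constraints on and off, and queries are literals. For every library, brave and cautious MPE and inference are either all polynomial, or respectively $\mathsf{NP}$- and $\mathsf{PP}$-complete, or respectively $\Sigma_2^P$- and $\mathsf{PP}^{\mathsf{NP}}$-complete. The criterion is decidable, and the hardest case already occurs for a fixed three-line program with its facts as input. The boundary of the polynomial case depends on how facts and weights may be used, and we locate it in four regimes.

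**Keywords:** Probabilistic Answer Set Programming, Weak Constraints, Computational Complexity, Valued Constraint Satisfaction

## 1 Introduction

Answer Set Programming (ASP) describes a combinatorial problem through choices and constraints, and ranks its solutions through weak constraints (Buccafurri et al. 2000). Probabilistic ASP (PASP) adds independent random facts. Under the credal semantics, each query then has a lower and an upper probability (Cozman and Mauá 2020). *Inference* compares one of these probabilities with a threshold. *Most probable explanation* (MPE) looks for a sufficiently likely outcome of the random facts under which the evidence holds in some answer set (brave MPE) or in all of them (cautious MPE).

Azzolini et al. (2026) introduced *optimal* PASP, in which only optimal answer sets count. Their main results, Theorems 9 and 13, concern ground head-cycle-free programs: both forms of MPE are $\Sigma_2^P$-complete, and inference is $\mathsf{PP}^{\mathsf{NP}}$-complete. These are worst-case bounds for a large language. They do not say which constraints cause this complexity, or whether a program that repeats a few kinds of constraint can be easier.

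We answer both questions for every finite library $\Gamma$ of hard and weak constraints over every finite domain. Our programs consist of choices, copies of members of $\Gamma$, and arbitrary costs and prohibitions on single atoms. Queries and evidence are literals. The results are as follows.

- If $\Gamma$ is *frustrated*, meaning roughly that it can make two choices avoid taking the same value, then the bounds of Azzolini et al. are attained by $\Gamma$ alone. This holds with fair coins that each switch one cost of constant size.
- For every other library, MPE drops to $\mathsf{NP}$ and inference drops to $\mathsf{PP}$.
- In each of four regimes for facts and weights, these other libraries divide into those for which the tasks are complete for $\mathsf{NP}$ and $\mathsf{PP}$, and those for which all the tasks are polynomial. The case that applies can be computed from $\Gamma$.

The two theorems of Azzolini et al. follow from the first item and the upper bound in Theorem 6. The largest polynomial case rests on a structural result: the cost function decomposes recursively into sums and alternatives that share no atoms. The classification does not cover rules that recurse across different copies of library members.

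Section 2 fixes notation. Section 3 introduces libraries and their structure, and Section 4 gives examples. Section 5 proves the classification. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

### 2.1 Answer Set Programming

We use ground disjunctive programs under the answer set semantics. A constraint `:- B.` discards the answer sets that satisfy the body `B`. A weak constraint `:~ B. [w@l,t]` charges them the integer weight `w` at level `l`.

In the programs we construct, every level is 0 and the tuples `t` are pairwise distinct, so we write only `[w]`. The cost of an answer set is then the total weight of the weak constraints whose bodies it satisfies. Answer sets of least cost are *optimal*.

### 2.2 Optimal Probabilistic Answer Set Programming

An *optimal PASP* (Azzolini et al. 2026) is a head-cycle-free program with weak constraints, together with probabilistic facts $\pi_1{::}u_1,\dots,\pi_n{::}u_n$. The $\pi_i$ are rationals written in binary, and the $u_i$ occur in no head. A *selection* $\sigma\subseteq\{u_1,\dots,u_n\}$ has probability

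$$P(\sigma)=\prod_{u_i\in\sigma}\pi_i\prod_{u_i\notin\sigma}(1-\pi_i).$$

Its *world* is the program extended with the facts in $\sigma$. As usual under the credal semantics, inputs are promised to be *coherent*: every world has an answer set.

A selection *bravely* (resp. *cautiously*) *supports* a literal $q$ if $q$ holds in some (resp. every) optimal answer set of its world. The total probability of these selections is the upper probability $\overline P^*(q)$ (resp. the lower probability $\underline P^*(q)$).

### 2.3 Valued Constraint Satisfaction

Fix a finite domain $D$ with $d=|D|\ge2$. A *cost function* is a map $f:D^r\to\mathbb Z\cup\{\infty\}$. We write $\operatorname{dom}f$ for the set of tuples of finite cost, and $\operatorname{Opt}f$ for the set of tuples of least finite cost.

An operation $m:D^3\to D$ *preserves* a relation if applying $m$ coordinatewise to three of its tuples always gives one of its tuples. It is a *majority* operation if $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$ for all $a,b$.

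**Theorem 1 (Thapper and Živný 2017).** *Let $\Delta$ be a finite set of cost functions that contains, for each $a\in D$, the unary function equal to $0$ at $a$ and $\infty$ elsewhere. Suppose that some majority operation preserves $\operatorname{dom}f$ for all $f\in\Delta$, and preserves $\operatorname{Opt}F$ for every sum $F$ of members of $\Delta$ applied to variables. Then the minimum of every such sum equals the optimum of its Sherali–Adams $(2,3)$ linear program.*

This combines their Lemmas 2.8 and 2.9 with their Theorem 3.4. The bounded width condition in that theorem holds because a majority operation, padded with dummy arguments, is a near-unanimity operation of every arity at least three. For a fixed domain and bounded arities, the linear program has polynomial size. An infeasible linear program has optimum $\infty$.

## 3 Optimal PASP over a Library

### 3.1 Syntax and Regimes

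A *library* is a finite set $\Gamma$ of cost functions over $D$.

**Definition 1 ($\Gamma$-program).** A *$\Gamma$-program* has a finite set $V$ of choice variables and a set of probabilistic facts. It consists of the following items.

1. For each $x\in V$, the disjunctive fact $x_{a_1};\dots;x_{a_d}$, where $D=\{a_1,\dots,a_d\}$.
2. A list of *applications* $f(x^1,\dots,x^r)$ with $f\in\Gamma$ and $x^i\in V$, with repetitions allowed. For each $t\in D^r$, an application contributes the body $x^1_{t_1},\dots,x^r_{t_r}$. This body forms a constraint if $f(t)=\infty$, and a weak constraint of weight $f(t)$ otherwise.
3. A list of *prohibitions* `:- x_a.` and *fees* `:~ x_a. [w]`, with $w\in\mathbb Z$.

A fee or an application may have a *guard*. This is one literal $u$ or $\mathit{not}\ u$ over a probabilistic fact, added to all its bodies.

These programs are head-cycle-free. Each world defines a cost function on $D^V$, namely the sum of its active items. Its answer sets correspond to the assignments of finite cost, and its optimal answer sets to the minimizers.

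**Observation 1.** A library member can stand for any fixed ground disjunctive module with level-0 weak constraints whose input atoms $x^i_a$ occur in no head. Let $f(t)$ be the optimal cost of the module on input $t$, or $\infty$ if it has no answer set. By the splitting theorem (Lifschitz and Turner 1994), copies of the module with private auxiliary atoms and tuples act on the choices exactly as applications of $f$ do.

**Definition 2 (Regimes).** We consider four increasingly general regimes. In the first three, weights are written in unary, so they are polynomially bounded.

- *Private:* only fees have guards, and each probabilistic fact occurs in at most one guard.
- *Shared:* only fees have guards.
- *Switched:* fees and applications may have guards.
- *Binary:* as the switched regime, with the weights of fees written in binary.

### 3.2 Types of Libraries

A *gadget* is a sum of applications of members of $\Gamma$ and of arbitrary unary cost functions. It is realized by unguarded applications, fees, and prohibitions. Let $\langle\Gamma\rangle$ be the set of functions obtained from gadgets by minimizing over some, possibly none, of their variables. This set is closed under sums, minimization, identification of variables, and restriction of a variable to a subset of $D$.

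A *pair* is an ordered pair $p=(p_0,p_1)$ of distinct values. A variable restricted to $p$ is read as a bit, with $p_i$ standing for $i$.

**Definition 3 (Couplings and forks).** A binary $g\in\langle\Gamma\rangle$ *couples* the pair $p$ to the pair $q$ if $g(p_0,q_0)$, $g(p_0,q_1)$, and $g(p_1,q_0)$ are finite and the *strength*

$$\lambda=g(p_1,q_1)+g(p_0,q_0)-g(p_0,q_1)-g(p_1,q_0)$$

is nonzero. The value $\lambda=\infty$ is allowed and counts as positive.

A *fork* is a binary $g\in\langle\Gamma\rangle$ with $\operatorname{dom}g=\{(a,\alpha),(b,\alpha),(c,\beta)\}$, where $a,b,c$ are distinct and $\alpha\ne\beta$.

**Definition 4 (Types).** A library is

- *frustrated* if it couples some pair to itself with positive strength;
- *attractive* if it has a coupling but is not frustrated;
- *nested* if it has a fork but no coupling;
- *separable* if each of its members is a sum of unary cost functions;
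- *bijective* if it has no coupling and no fork, and is not separable.

If $\Gamma$ is separable, every function in $\langle\Gamma\rangle$ is a sum of unary functions, so there is no coupling and no fork. Hence every library has exactly one type.

The next lemma adapts the composition of edges in the graph of pairs of Kolmogorov and Živný (2013).

**Lemma 1.**

(a) *If $\Gamma$ couples $p$ to some pair, then the function $-xy$, with $x,y$ restricted to $p$, is in $\langle\Gamma\rangle$.*

(b) *If $\Gamma$ couples $p$ to $q$, $q$ to $r$, and $r$ to $p$, all with positive strength, then the function $+xy$, with $x,y$ restricted to $p$, is in $\langle\Gamma\rangle$. In particular, $\Gamma$ is frustrated.*

*Proof.* After restricting the arguments and adding unary functions, a coupling of strength $\lambda$ becomes $\lambda xy$, where $\infty\cdot0=0$. Exchanging the arguments preserves the strength. Reversing one pair negates a finite strength. Positive strengths $\lambda,\lambda'$ are at least 1, so

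$$\min_{z\in\{0,1\}}(\lambda xz+\lambda'zy-z)=-(1-x)(1-y).$$

Thus positive couplings of $p$ to $q$ and of $q$ to $r$ compose into a coupling of $p$ to $r$ of strength $-1$.

For (a), make the strength positive by reversing the other pair if necessary. Then compose the coupling with its transpose.

For (b), let $\bar p$ be the reverse of $p$. The first two couplings give strength $-1$ between $p$ and $r$, hence $+1$ between $\bar p$ and $r$. Composing with the third gives $-1$ between $\bar p$ and $p$, hence $+1$ between $p$ and $p$. ∎

Taking $p=q=r$ shows that every frustrated library has a pair on which both $xy$ and $-xy$ belong to $\langle\Gamma\rangle$.

**Lemma 2.** *Suppose that $\Gamma$ is not frustrated. Let $F,G\in\langle\Gamma\rangle$ have the same variables, and suppose that $R=\operatorname{Opt}F\cap\operatorname{dom}G$ is nonempty. If every restriction of a partial assignment $t$ to at most two variables extends to a member of $R$, then so does $t$.*

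*Proof.* Take a counterexample $t$ whose set $S$ of assigned variables is minimal. Then $|S|\ge3$. Choose distinct $x^1,x^2,x^3\in S$. By minimality, there is $t^i\in R$ that agrees with $t$ on $S$ except at $x^i$. Let $p^i$ be the pair $(t(x^i),t^i(x^i))$.

Shift $F$ so that its minimum is 0. Let $M$ bound $|G|$ on $\operatorname{dom}G$, and put $L=4M+1$. In $LF+G$, restrict each $x^i$ to $p^i$, fix the other variables of $S$ as in $t$, and minimize over everything except $x^1,x^2,x^3$. The resulting $H\in\langle\Gamma\rangle$ satisfies

$$H\ge-M,\qquad H(100),H(010),H(001)\le M,\qquad H(000)\ge L-M.$$

The last inequality holds because every extension of $t$ has $F\ge1$ or $G=\infty$.

Set $g(x^1,x^2)=\min_{x^3}(H+Lx^3)$. Then $g(0,0)$ is finite and at least $3M+1$. Also $g(1,0),g(0,1)\le M$ and $g(1,1)\ge-M$. So $g$ couples $p^1$ to $p^2$ with positive strength. By symmetry, the same holds for $p^2,p^3$ and for $p^3,p^1$. Lemma 1(b) gives a contradiction. ∎

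**Theorem 2 (Decidability).** *The type of a library is computable from the tables of its members.*

*Proof.* Separability can be checked on the tables.

Suppose that a gadget defines a coupling. Choose an optimal extension of each of the three or four points of finite cost in Definition 3. Identify two variables whenever they agree in every chosen assignment. The two free variables stay distinct, no cost decreases, and the chosen assignments survive. Hence a gadget with at most $d^4$ variables has the same four values.

On $d^4$ variables there are finitely many possibilities for the free variables, the pairs, the set of applications used, the prohibitions, and the chosen extensions. These data determine which assignments have finite cost. It remains to require that the multiplicities of the applications are positive, that the chosen extensions are optimal, and that the strength, if finite, has the desired sign. This is a homogeneous system of strict and weak linear inequalities in the multiplicities and fees. It has an integer solution exactly when it has a rational one, which is decidable.

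The same identification reduces a gadget for a fork to $d^3$ variables. Only finiteness of costs matters there, so a finite search suffices. ∎

### 3.3 Libraries without Couplings

Let $F\in\langle\Gamma\rangle$ have variable set $U$, and let $R=\operatorname{dom}F\ne\emptyset$. Subscripts denote projections, as in $R_x$, $R_{xy}$, and $R_C$. Two distinct variables $x,y$ are *linked* if $R_{xy}\ne R_x\times R_y$.

**Lemma 3 (Decomposition).** *Suppose that $\Gamma$ has no coupling.*

(a) *Each $R_{xy}$ equals $\bigcup_i A_i\times B_i$ for some partitions $(A_i)$ of $R_x$ and $(B_i)$ of $R_y$.*

(b) *Being equal or linked is an equivalence relation. If its classes are $C_1,\dots,C_k$, then $R=\prod_iR_{C_i}$. Moreover, for all $s\in R$ and $t\in D^U$,*

$$F(t)=\sum_{i=1}^kF\big(t|_{C_i},s|_{U\setminus C_i}\big)-(k-1)F(s).\tag{1}$$

(c) *If $k=1$ and $|R|>1$, then each $R_x$ can be partitioned into two nonempty sets $A_x,B_x$ so that $R\subseteq\prod_xA_x\cup\prod_xB_x$.*

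*Proof.* Let $g_{xy}$ be $F$ minimized over all variables except $x,y$. Its domain is $R_{xy}$. This domain cannot contain exactly three corners of a rectangle, since that would be a coupling of infinite strength. So every connected component of the bipartite graph $R_{xy}$ is complete, which proves (a).

When $y$ is linked to $x$, call the sets $A_i$ the *blocks of $x$ toward $y$*. They are nonempty proper subsets of $R_x$.

*Any two blocks of $x$ are disjoint or comparable.* Otherwise there are blocks $A$ toward $y$ and $A'$ toward $z$, and values $a\in A\cap A'$, $b\in A\setminus A'$, and $c\in A'\setminus A$. Among $a,b,c$, some value $\alpha$ of $y$ is compatible with exactly $a,b$, and some value $\alpha'$ with exactly $c$. Likewise, some value $\beta$ of $z$ is compatible with exactly $a,c$, and some value $\beta'$ with exactly $b$. The function

$$h(y,z)=\min_{x\in\{a,b,c\}}\big(g_{xy}(x,y)+g_{xz}(x,z)\big)$$

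is finite at $(\alpha,\beta)$, $(\alpha,\beta')$, and $(\alpha',\beta)$, and infinite at $(\alpha',\beta')$. This is a coupling, a contradiction.

Now suppose that $x$ is linked to some variable, and choose an inclusion-maximal block $A_x$ of $x$. Every block of $x$ that meets $A_x$ lies inside it. So, for each $y$ linked to $x$, the set $A_x$ is a union of blocks toward $y$. By (a), there is a nonempty proper subset $A_y\subset R_y$ such that

$$t(x)\in A_x\iff t(y)\in A_y\qquad\text{for all }t\in R.\tag{2}$$

By (2), two distinct variables linked to $x$ are linked to each other. This gives the equivalence relation. Equation (2) also proves (c) when $|U|\ge2$. When $|U|=1$, any partition into two nonempty sets works.

Lemma 2, applied to the zero function and $F$, shows that $R$ is determined by its projections on at most two variables. Variables in different classes are not linked, so $R=\prod_iR_{C_i}$.

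It remains to prove (1), and we may assume $k\ge2$. Let $X$ be a class and $Y=U\setminus X$. For $u,u'\in R_X$ and $v,v'\in R_Y$, put

$$\delta(u,u';v,v')=F(u,v)+F(u',v')-F(u,v')-F(u',v).$$

Suppose that $\delta\ne0$ for some arguments. Choose them so that the sum of the Hamming distances between $u,u'$ and between $v,v'$ is least.

No third member $u''$ of $R_X$ agrees in each coordinate with $u$ or $u'$. Indeed, the identity

$$\delta(u,u';v,v')=\delta(u,u'';v,v')+\delta(u'',u';v,v')$$

would then give a smaller counterexample. The same holds for $v,v'$. So restricting every variable to its values in these tuples leaves exactly four assignments of finite cost. Keep one variable on which $u,u'$ differ and one on which $v,v'$ differ, and minimize over the rest. The result is a coupling of strength $\delta$, a contradiction.

Hence the change in cost caused by changing one class within $R$ does not depend on the other classes. Moving from $s$ to $t$ one class at a time proves (1) for $t\in R$. For $t\notin R$, both sides are infinite. ∎

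## 4 Modeling Examples

The empty library is separable. The other four types arise from familiar constraints, with guarded fees representing uncertain prices.

**Joint Decisions.** Let $D=\{0,1\}$, and let $\Gamma$ contain the hard constraint $x=y$. A binary function in $\langle\Gamma\rangle$ is either a sum of unary functions or infinite off the diagonal. This library is bijective.

**Outsourcing.** A task runs on one of two local machines $a,b$, or is outsourced, which is the value $c$. Related tasks must be both local or both outsourced. So $\Gamma$ contains the hard equivalence relation with classes $\{a,b\}$ and $\{c\}$. Restricting its second argument to $\{a,c\}$ gives a fork. In a gadget, each connected component selects one class, and its variables are then independent. A binary function in $\langle\Gamma\rangle$ is therefore a sum of unary functions on every rectangle with three finite corners. This library is nested.

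**Project Selection.** The Boolean constraint `:- x_1, y_0.` says that project $x$ requires project $y$. It couples $(0,1)$ to $(1,0)$. It is submodular, and sums and minimization preserve submodularity, so no pair is coupled to itself with positive strength. This library is attractive.

**Conflicting Activities.** Either of `:- x_1, y_1.` and `:~ x_1, y_1. [1]` makes a library frustrated. The second corresponds to the following non-ground program, where `I` is a unique identifier.

```
in(X); out(X) :- node(X).
:~ edge(I,X,Y), in(X), in(Y). [1@0,I]
:~ fee(I,X,W), in(X). [W@0,I]
```

## 5 Computational Complexity Study

The domain and the library are fixed. The input is a coherent program, a literal $q$ of the form $x_a$ or $\mathit{not}\ x_a$, and a rational $\gamma$.

**Definition 5 (Tasks).** *Brave inference* asks whether $\overline P^*(q)>\gamma$, and *cautious inference* asks whether $\underline P^*(q)>\gamma$. *Brave* (resp. *cautious*) *MPE* asks whether some selection $\sigma$ with $P(\sigma)\ge\gamma$ bravely (resp. cautiously) supports $q$.

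Table 1 shows the classification. We prove hardness first, then membership, and combine them in Theorem 9.

**Table 1.** Complexity for $\Gamma$-programs. An entry $\mathsf P$ applies to all four tasks. An entry $\mathsf C/\mathsf C'$ means that both MPE tasks are $\mathsf C$-complete and both inference tasks are $\mathsf C'$-complete.

| Type of $\Gamma$ | Private | Shared | Switched | Binary |
|---|---|---|---|---|
| separable | $\mathsf P$ | $\mathsf P$ | $\mathsf P$ | $\mathsf{NP}/\mathsf{PP}$ |
| bijective | $\mathsf P$ | $\mathsf P$ | $\mathsf{NP}/\mathsf{PP}$ | $\mathsf{NP}/\mathsf{PP}$ |
| nested | $\mathsf P$ | $\mathsf{NP}/\mathsf{PP}$ | $\mathsf{NP}/\mathsf{PP}$ | $\mathsf{NP}/\mathsf{PP}$ |
| attractive | $\mathsf{NP}/\mathsf{PP}$ | $\mathsf{NP}/\mathsf{PP}$ | $\mathsf{NP}/\mathsf{PP}$ | $\mathsf{NP}/\mathsf{PP}$ |
| frustrated | $\Sigma_2^P/\mathsf{PP}^{\mathsf{NP}}$ | $\Sigma_2^P/\mathsf{PP}^{\mathsf{NP}}$ | $\Sigma_2^P/\mathsf{PP}^{\mathsf{NP}}$ | $\Sigma_2^P/\mathsf{PP}^{\mathsf{NP}}$ |

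### 5.1 Hardness Results

All reductions are polynomial-time many-one reductions. We use the following complete problems.

- For a Boolean circuit $\psi(X,Y)$, deciding $\exists X\forall Y\,\neg\psi$ is $\Sigma_2^P$-complete (Stockmeyer 1976). Deciding whether more than a given number $K$ of assignments to $X$ satisfy $\exists Y\psi$ is $\mathsf{PP}^{\mathsf{NP}}$-complete (Wagner 1986; Torán 1991).
- For a CNF formula $\varphi$ with $\#\varphi$ models, deciding $\#\varphi>0$ is $\mathsf{NP}$-complete, and deciding $\#\varphi>K$ for given $K$ is $\mathsf{PP}$-complete (Simon 1975).
- The last two statements also hold for the number of solutions of Subset Sum, which is $\#\mathsf P$-complete under parsimonious reductions (see Haase and Kiefer 2016, Proposition 2).

In every program below, the queried variable has two admissible values, and the optimal answer sets of each world agree on it. Each reduction therefore covers the brave and the cautious task, and both positive and negative literals.

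We repeatedly realize a term $c\,xy$ by $|c|$ copies of a gadget for $xy$ or $-xy$, with fresh auxiliary variables. These gadgets are finite on all four pairs of bits. So the resulting programs are coherent, and their optimal answer sets project onto the minimizers of the intended polynomial.

**Theorem 3 (Hardness for frustrated libraries).** *If $\Gamma$ is frustrated, then MPE is $\Sigma_2^P$-hard and inference is $\mathsf{PP}^{\mathsf{NP}}$-hard in the private regime. This holds even when all probabilities are $1/2$ and all guarded fees have weight $-4$.*

*Proof.* By Lemma 1, both $xy$ and $-xy$ are available on some pair. Let $\psi(X,Y)$ have binary AND gates and NOT gates, with $X=\{x^1,\dots,x^n\}$. Introduce a bit for each input and each gate, and let $o$ be the output bit. Introduce facts $\frac12{::}u_i$, and read $u_i$ as 0 or 1. Use the following penalties, the first of which is due to Rosenberg (1975):

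$$\begin{array}{ll}
xy-2xz-2yz+3z&\text{for a gate }z=x\wedge y,\\
2xz-x-z+1&\text{for a gate }z=\neg x,\\
x^i-2u_ix^i+u_i&\text{for the condition }x^i=u_i.
\end{array}$$

Each penalty is 0 when its condition holds, and at least 1 otherwise. Take as objective twice the sum of the penalties, minus $o$. Terms without a choice variable do not affect the minimizers, so the program omits them. Each $u_i$ then guards a single fee, of weight $-4$.

In every world, assignments without penalty exist and have objective value at most 0. All other assignments have value at least 1. Hence every optimal answer set has $o=1$ if the selected assignment to $X$ satisfies $\exists Y\psi$, and $o=0$ otherwise.

MPE with evidence $o=0$ and threshold $2^{-n}$ thus decides $\exists X\forall Y\neg\psi$. Inference with query $o=1$ and threshold $K/2^n$ decides the counting problem. ∎

**Theorem 4 (Hardness for libraries with a coupling).** *If $\Gamma$ has a coupling, then MPE is $\mathsf{NP}$-hard and inference is $\mathsf{PP}$-hard in the private regime.*

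*Proof.* Lemma 1(a) provides $-xy$ on some pair. We first simulate an AND/OR circuit of depth at most three, with unbounded fan-in and $N$ nodes. Inputs have level 0, and levels increase strictly along wires. Give each node a bit $z$, and put $M_z=(2N+1)^{3-\mathrm{level}(z)}$.

A gate $z$ with input set $S$ contributes the term

$$M_z\,z\Big(2\theta-1-2\sum_{x\in S}x\Big),$$

where $\theta=1$ for OR and $\theta=|S|$ for AND. An input node $z$ contributes $M_z\,z(1-2u)$, where $u$ is its own probabilistic fact. All quadratic coefficients are negative, and all coefficients are polynomially bounded. So this objective is realized in the private regime.

Suppose that a bit $z$ disagrees with the value prescribed by its inputs or its fact. Flipping it lowers its own term by at least $M_z$. It raises each of at most $N$ other terms by at most $2M_z/(2N+1)$. The objective therefore decreases. Hence the unique minimizer is the evaluation of the circuit.

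Let $\varphi$ be a CNF formula on variables $v_1,\dots,v_n$. Obtain $\varphi^+$ by replacing each literal $v_i$ with an input $t_i$, and each literal $\neg v_i$ with an input $f_i$. Consider

$$h=\varphi^+\wedge\bigwedge_i(t_i\vee f_i),\qquad h'=h\vee\bigvee_i(t_i\wedge f_i).$$

Both have AND/OR circuits of depth at most three.

For MPE, give all $2n$ facts probability $1/3$, and use evidence $h$ and threshold $(2/9)^n$. A selection meets the threshold exactly when it has at most $n$ facts. Such a selection satisfies $h$ exactly when it contains one fact from each pair $t_i,f_i$ and encodes a model of $\varphi$.

For inference, give all facts probability $1/2$. The $4^n-3^n$ selections that contain both facts of some pair satisfy $h'$. Exactly $\#\varphi$ of the others do. So the probability of $h'$ exceeds $(4^n-3^n+K)/4^n$ exactly when $\#\varphi>K$. ∎

**Theorem 5 (Hardness in the wider regimes).** *MPE is $\mathsf{NP}$-hard and inference is $\mathsf{PP}$-hard in each of the following cases:*

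(a) *$\Gamma$ is nested and the regime is shared;*

(b) *$\Gamma$ is bijective and the regime is switched;*

(c) *$\Gamma$ is arbitrary and the regime is binary, even with one choice variable and each fact guarding a single fee.*

*Proof.* For (a) and (b), let $\varphi$ have clauses $C_1,\dots,C_m$, with $m\ge1$, over facts $\frac12{::}u_1,\dots,\frac12{::}u_n$. It suffices to construct a query supported by exactly the models of $\varphi$. The thresholds are then $2^{-n}$ for MPE and $K/2^n$ for inference.

(a) Take a fork $g$ with domain $\{(a,\alpha),(b,\alpha),(c,\beta)\}$. By adding a unary function of its first argument, make it zero on this domain. Introduce variables $y,z^1,\dots,z^m$ and gadgets for all $g(z^j,y)$. Add the following fees:

- weight 2 on each $z^j_a$;
- weight 2 on $z^j_b$, guarded by $\ell$, for each literal $\ell$ of $C_j$;
- weight $2m-1$ on $y_\beta$.

The program is coherent. With $y=\alpha$, the least cost is twice the number of satisfied clauses. With $y=\beta$, it is $2m-1$. So the optimal value of $y$ is $\beta$ when all clauses hold, and $\alpha$ otherwise.

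(b) Take $f\in\Gamma$ that is not a sum of unary functions. Its domain is nonempty. By Lemma 3(b), two of its arguments are linked, say the first two. Let $g$ be $f$ minimized over the others. By Lemma 3(a), there are values such that $g(a,\alpha)$ and $g(b,\beta)$ are finite, while $g(a,\beta)=g(b,\alpha)=\infty$.

For variables $y,y'$ restricted to $\{a,b\}$ and a literal $\ell$, build a *switch* as follows. Take a fresh $z$ restricted to $\{\alpha,\beta\}$. Add the applications $f(y,z,\dots)$ and $f(y',z,\dots)$, with fresh variables in the remaining positions. Add the fees $-2g(a,\alpha)$ on $z_\alpha$ and $-2g(b,\beta)$ on $z_\beta$. Guard these four items by $\ell$. The least cost of the switch is $\infty$ if $\ell$ holds and $y\ne y'$, and 0 otherwise.

Now take $y^0,\dots,y^m$ restricted to $\{a,b\}$. For each literal of $C_j$, place a switch between $y^{j-1}$ and $y^j$. Fix $y^0=a$, and put a fee of 1 on $y^m_a$. Setting every $y^j=a$ shows coherence. If all clauses hold, $y^m=a$ is forced. Otherwise the chain can change value at an unsatisfied clause, and every optimal answer set has $y^m=b$.

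(c) Restrict one variable $x$ to two values $a,b$. Given integers $w_i$ and a capacity $\kappa$, let $u_i$ guard a fee $2w_i$ on $x_a$, and put a fee $2\kappa+1$ on $x_b$. Write $w(\sigma)=\sum_{u_i\in\sigma}w_i$. The optimal value of $x$ is $a$ if $w(\sigma)\le\kappa$, and $b$ otherwise.

Consider a Subset Sum instance with positive weights $w_1,\dots,w_n$, total $S$, and target $0\le\tau\le S$.

For MPE, take $\kappa=\tau$, $\varepsilon=1/(2S^2)$, and $\pi_i=(1+\varepsilon w_i)/(2+\varepsilon w_i)$. Then $P(\sigma)/P(\emptyset)=\prod_{u_i\in\sigma}(1+\varepsilon w_i)$. Since $e^s\le1+s+s^2$ on $[0,1]$,

$$1+\varepsilon w(\sigma)\le\frac{P(\sigma)}{P(\emptyset)}\le e^{\varepsilon w(\sigma)}\le1+\varepsilon\Big(w(\sigma)+\frac12\Big).$$

With $\gamma=P(\emptyset)(1+\varepsilon\tau)$, we get $P(\sigma)\ge\gamma$ exactly when $w(\sigma)\ge\tau$. So MPE with evidence $x_a$ asks whether some selection has weight $\tau$.

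For inference, add an item of weight $S-2\tau$, take $\kappa=S-\tau$, and give all $n+1$ facts probability $1/2$. With $\sigma$ ranging over selections of the original facts, the number of selections supporting $x_a$ is

$$\#\{\sigma:w(\sigma)\le S-\tau\}+\#\{\sigma:w(\sigma)\le\tau\}.$$

By complementation, the first term counts the selections with $w(\sigma)\ge\tau$. The sum is therefore $2^n+\#\{\sigma:w(\sigma)=\tau\}$. Use the threshold $(2^n+K)/2^{n+1}$. ∎

### 5.2 Membership Results

We first treat a single world. The next lemma is a form of the known tractability theorem for conservative valued constraints (see Section 6). We derive it from Theorem 1 so that it covers fees written in binary.

**Lemma 4.** *If $\Gamma$ is not frustrated, then the minimum of a given gadget, and a minimizer when the minimum is finite, can be computed in polynomial time, even with unary cost functions written in binary.*

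*Proof.* We use the argument of Baker and Pixley (1975). Regard an operation $m:D^3\to D$ as an assignment to the variable set $D^3$. Let $R$ be the set of operations that preserve $\operatorname{dom}H$ and $\operatorname{Opt}H$ for all $H\in\langle\Gamma\rangle$. It contains the three projections.

Each of the finitely many operations outside $R$ violates a condition $(m(v_1),\dots,m(v_r))\in Q$ that all members of $R$ satisfy. Here $v_i\in D^3$, and $Q$ is $\operatorname{Opt}H$ or $\operatorname{dom}H$ for some $H\in\langle\Gamma\rangle$. Choose one such condition for each excluded operation. Let $F$ be the sum of the terms $H(v_1,\dots,v_r)$ for the conditions of the first kind, and $G$ the sum for those of the second kind. A projection attains the global minimum of every $H$ occurring in $F$ simultaneously. Hence $R=\operatorname{Opt}F\cap\operatorname{dom}G$.

Consider the partial assignment that maps every triple with a repeated entry to that entry. Any two such triples have a common position at which both hold their repeated entry. So every restriction to two variables extends to a projection. By Lemma 2, $R$ contains a majority operation.

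Given a gadget, apply Theorem 1 to $\Gamma$ together with the unary functions of the gadget and those that fix a value. The minimum is the optimum of a linear program of polynomial bit size. A minimizer is found by fixing the variables one at a time. ∎

**Theorem 6 (Membership).** *For all ground head-cycle-free optimal PASPs, MPE is in $\Sigma_2^P$ and inference is in $\mathsf{PP}^{\mathsf{NP}}$. For $\Gamma$-programs with $\Gamma$ not frustrated, MPE is in $\mathsf{NP}$ and inference is in $\mathsf{PP}$ in every regime.*

*Proof.* Suppose that brave and cautious support can be tested in polynomial time with an oracle $A$.

For MPE, guess $\sigma$, test support, and compare the rational number $P(\sigma)$ with $\gamma$ exactly. This is in $\mathsf{NP}^A$. It does not need the assumption on rounded logarithms made by Azzolini et al. (2026).

For inference, write $\pi_i=\mu_i/\nu_i$. Count the integer tuples $(r_1,\dots,r_n)$ with $0\le r_i<\nu_i$ whose selection $\{u_i:r_i<\mu_i\}$ supports the query. This count is a $\#\mathsf P^A$ function, and it equals the required probability times $\prod_i\nu_i$. Comparing it with $\lfloor\gamma\prod_i\nu_i\rfloor$ is in $\mathsf{PP}^A$.

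For head-cycle-free programs, brave support is in $\mathsf P^{\mathsf{NP}}$ (Buccafurri et al. 2000). Cautious support is the failure of brave support for the complementary literal.

If $\Gamma$ is not frustrated, no oracle is needed. Lemma 4 gives the least cost in the world for each value of the queried variable, and these $d$ numbers determine support. ∎

### 5.3 Polynomial-Time Algorithms

Let $x^*$ be the queried variable, and let $W$ be the sum of the absolute values of all weights. In the first three regimes, $W$ is polynomial in the input size.

**Theorem 7 (Tractability in the private regime).** *If $\Gamma$ has no coupling, then all four tasks are in $\mathsf P$ in the private regime.*

*Proof.* Let $F$ be the cost function of the unguarded items. By coherence, its domain is nonempty. A *subproblem* is a cost function $G$ with nonempty domain $R$ on a nonempty set $U\subseteq V$. It is obtained from $F$ by fixing the variables outside $U$ and restricting those in $U$. Its *atoms* are the $x_a$ with $x\in U$ and $a\in R_x$. Its *facts* are the probabilistic facts that guard fees on its atoms.

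*Building a tree.* Start from $F$. For each subproblem, Lemma 4 computes all $R_x$, all $R_{xy}$, and some $s\in R$. Then one of three cases applies.

1. If there are several classes of linked variables, create a *sum node*. Its children are the functions $G(\cdot,s|_{U\setminus C_i})$ of (1).
2. If there is one class, and some $R_x$ has more than one value, create a *minimum node*. Its children are the restrictions of $G$ to $\prod_xA_x$ and to $\prod_xB_x$ from Lemma 3(c). The proof of that lemma obtains these sets from the computed projections.
3. Otherwise there is one variable with one value, and the subproblem is a leaf.

In the first two cases there are at least two children, and their atoms partition the atoms of the parent. So the tree has at most $d|V|$ leaves and is built in polynomial time. Since guards are private, the facts of the children also partition the facts of the parent.

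*Summaries.* Fix a selection of the facts of a subproblem, and add the active guarded fees on its atoms to $G$. Its *summary* is $(c,T)$, where $c$ is the minimum cost and $T$ is the set of values of $x^*$ in the minimizers. We put $T=\emptyset$ if $x^*\notin U$. Since $|c|\le W$, there are at most $(2W+1)2^d$ summaries.

The summary of a node is determined by those of its children. At a sum node with $k$ children, add their costs, subtract $(k-1)G(s)$, and take the union of their sets. This is correct by (1). At a minimum node, keep the summary of smaller cost, and take the union of the two sets in case of a tie.

*Tables.* For each node and each attainable summary, store the total probability and the largest probability of the selections that produce it. At a leaf, compute these tables by adding one fact at a time. At an inner node, combine the children one at a time. Their facts are disjoint, so the probabilities of two entries multiply. Entries with the same result are then added in the first table and maximized in the second.

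Intermediate costs have absolute value $O(|V|W)$. Every stored probability is an integer multiple of $1/\prod_i\nu_i$, where $\nu_i$ is the denominator of $\pi_i$. So the computation takes polynomial time.

A fact that does not belong to the root affects no assignment of finite cost. It contributes a factor 1 to totals and $\max(\pi_i,1-\pi_i)$ to maxima. Finally, the set $T$ at the root determines brave and cautious support for both $x^*_a$ and $\mathit{not}\ x^*_a$. The tables at the root therefore answer all four tasks. ∎

**Theorem 8 (Tractability in the shared and switched regimes).** *All four tasks are in $\mathsf P$ for bijective libraries in the shared regime, and for separable libraries in the switched regime.*

*Proof.* Let $\Gamma$ be bijective. Apply Lemma 3 to the cost function of the unguarded items, and let $C$ be the class of $x^*$. For linked $x,y$, the partitions in Lemma 3(a) have at least two parts. If a part on either side had two values, restriction would give a fork. So $R_{xy}$ is the graph of a bijection. Hence $R_C$ has at most $d$ tuples, one for each admissible value of $x^*$.

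By (1), and because fees involve single variables, the cost in each world is a function of $C$ plus a function of the other variables. The optimal values of $x^*$ are therefore determined by the vector of costs of the tuples in $R_C$.

If $\Gamma$ is separable, split each application into unary terms that carry its guard. By coherence, the optimal values of $x^*$ are determined by its own vector of $d$ costs.

In both cases, the vector has at most $d$ entries in $\mathbb Z\cup\{\infty\}$. It is a fixed vector plus, for each probabilistic fact, a vector that depends only on the truth value of that fact. The finite entries of all partial sums are polynomially bounded, so there are polynomially many partial sums. Process the facts one at a time, storing total and largest probabilities as in Theorem 7. ∎

### 5.4 Completeness Results

**Theorem 9 (Complexity of MPE and inference over a library).** *Fix a finite domain with at least two values, a finite library $\Gamma$, and one of the four regimes. For coherent $\Gamma$-programs and literal queries, brave and cautious MPE and inference have the complexity shown in Table 1, with completeness under polynomial-time many-one reductions. The row that applies is computable from $\Gamma$.*

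*Proof.* Each regime is contained in the next, so hardness propagates to the right in the table and membership to the left. Theorems 3, 4, and 5 give the leftmost hard entry of each row. Theorem 6 gives the matching upper bounds. Theorems 7 and 8 give the rightmost polynomial entries. Computability is Theorem 2. ∎

**Corollary 1 (A fixed program).** *For the three-line program of Section 4, with ground facts, probabilistic `fee` facts, a literal, and a threshold as input, both MPE tasks are $\Sigma_2^P$-complete and both inference tasks are $\mathsf{PP}^{\mathsf{NP}}$-complete.*

*Proof.* The grounding is head-cycle-free and has polynomial size, so Theorem 6 applies. For hardness, use Theorem 3 with $D=\{0,1\}$ and $\Gamma=\{xy\}$. Here

$$-xy=\min_z(xz+zy-z)+1-x-y,$$

so no prohibitions are needed. Up to constants, the objective consists of copies of $xy$ and fees on the value 1, and all guards are positive. Represent the copies by `edge` facts and the fees by `fee` facts, making each guarded fee a probabilistic fact. ∎

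## 6 Related Work

**Complexity of Probabilistic and Quantified ASP.** Mauá and Cozman (2020) classify credal reasoning according to the presence of negation, disjunction, and aggregates. Azzolini et al. (2026), the closest work, add weak constraints. The first half of Theorem 6 is their upper bound, and the summaries in Theorem 7 resemble the inner semiring of their model counting encoding. Theorem 3 strengthens their lower bounds to every frustrated library. Theorem 6 shows that their MPE lower bound extends to no other library unless $\mathsf{NP}=\Sigma_2^P$. Mazzotta et al. (2024) and Cuteri et al. (2026) study quantification over optimal answer sets without probabilities.

**Classifications by Constraint Language.** Truszczyński (2011) classifies ASP reasoning by the shapes of rules. Creignou et al. (2023) classify, for Boolean relations, whether an atom is true in a cardinality-minimal model.

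A single world of a $\Gamma$-program is a conservative valued constraint satisfaction problem. Kolmogorov and Živný (2013), building on Takhanov (2010), proved the dichotomy for minimizing such problems, and Thapper and Živný (2017) showed that linear programming solves the tractable ones. Frustration corresponds to a soft self-loop in the terminology of Kolmogorov and Živný. Lemmas 1, 2, and 4 adapt ideas from this line of work. The identification of variables in Theorem 2 is the standard indicator construction (Cohen et al. 2006).

Chen et al. (2015) divide conservative counting problems into weakly log-modular languages, other weakly log-supermodular languages, and the rest. This was the model for our division into libraries without couplings, attractive libraries, and frustrated libraries. Their problem is to approximate a partition function, whereas ours concerns the minimizers of a random cost function.

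**Threshold Counting.** Haase and Kiefer (2016) prove $\mathsf{PP}$-hardness of threshold counting for knapsack solutions under Turing reductions. The extra item in Theorem 5(c) gives the many-one reduction needed here. Using separate inputs for a variable and its negation, as in Theorem 4, is the usual dual-rail technique for monotone circuits.

## 7 Conclusion

We classified MPE and inference in optimal PASP for every finite library of constraints over finite-domain choices, with fees and prohibitions freely available and literals as queries. The known $\Sigma_2^P$ and $\mathsf{PP}^{\mathsf{NP}}$ bounds are attained by every frustrated library. All other libraries lie in $\mathsf{NP}$ and $\mathsf{PP}$, and Table 1 separates their complete cases from their polynomial ones in four regimes.

Two extensions remain open. One is to restrict the available fees, which our gadgets use throughout. The other is to allow recursion across applications, as needed for reachability and influence propagation.
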